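# A Short Proof of Three-Sample Asymptotic Normality for Surrogate-Derived Models under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A score learned from surrogate labels must often be evaluated in a population where the gold-standard outcome is never recorded. Shi, Liu, and Zhou (2026) estimate its true-positive rate from two shifted labeled sources and an unlabeled target. Their main theorem states that the estimator is asymptotically linear and normal. We give a short, self-contained proof. It compares one affine estimating function with its oracle version, and it controls the sampling error of all three samples by the inequality $\mathbb P\Delta^2\le\|\Delta\|_\infty\mathbb P|\Delta|$. It needs no separate expansion of the prevalence, no ratio expansion, and no derivative of the kernel. It also dispenses with one of the original rate conditions. At the reference bandwidth, with comparable sample sizes, the required uniform accuracy of the fitted score is relaxed from $o_p(n^{-3/8})$ to $o_p(n^{-1/4})$.

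## 1 Introduction

Inexpensive surrogate labels make it possible to train a score on a large sample. Whether the score is useful depends on how well it predicts the gold-standard outcome in the population where it will be used. The surrogate labels, the gold labels, and that population may all come with different covariate distributions.

Shi, Liu, and Zhou (2026), henceforth SLZ, model this situation with three independent samples, indexed by $g\in\mathcal G=\{\mathrm{HL},\mathrm{AL},\mathrm T\}$. A record is $(X,Y)$ in the gold-labeled source HL, $(X,S)$ in the surrogate-labeled source AL, and $X$ alone in the target T. Both labels are binary. Sample $g$ consists of the records $O_1^g,\dots,O_{n_g}^g$. We write $\mathbb P_g$ for probability or expectation under its law and $\mathbb P_{g,n}$ for its empirical average. Put

$$
M=\mathbb E_{\mathrm{HL}}(Y\mid X),\qquad Z=\mathbb E_{\mathrm{AL}}(S\mid X),\qquad I=\mathbb I\{Z\ge c\},
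$$

where $c$ is a fixed threshold. When $M$ is also the regression of the latent target outcome, the target prevalence and true-positive rate (TPR) are

$$
p=\mathbb P_{\mathrm T}M,\qquad \tau=\mathbb P_{\mathrm T}(MI)/p .
$$

SLZ denote $M,Z,p,\tau$ by $m_Y^\star,m_S^\star,p_1,\tau_1(c)$. Their Theorem 1 gives the limit law of a cross-fitted estimator of $\tau$. To our knowledge, theirs is the only earlier proof.

Several neighboring results address parts of the problem. Chernozhukov, Newey, and Singh (2023) treat kernel-localized linear functionals, with the kernel evaluated at an observed covariate. Levy and van der Laan (2018) weight residuals by a kernel evaluated at a fitted regression, in order to estimate a smoothed distribution function. Park (2024) replaces an indicator of a nuisance function by a sigmoid. These results do not cover the SLZ estimator, which keeps the hard threshold and uses three populations.

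**Technical challenge.** The fitted score appears inside both a discontinuous indicator and a kernel of height $h^{-1}$, and the estimator is a ratio. SLZ split the sampling error of the numerator into nine centered remainders: two for T, four for HL, and three for AL. One of these is bounded by differentiating the kernel, and it is made negligible by assuming

$$
\frac{\bar r_S}{h^2\sqrt{n_{\mathrm{AL}}}}=o_p(a_n). \tag{1}
$$

Here $\bar r_S$ is the uniform error of the fitted score and $a_n$ is the rate in the theorem. They then develop a second expansion for the denominator, linearize the ratio, and recombine the influence terms.

**Technical and practical novelty.** Two observations replace those calculations.

First, the estimator is the root of an affine function whose slope is minus the denominator. One comparison of this function with its oracle version therefore handles the numerator and denominator together. The influence terms appear already centered.

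Second, the sampling error does not have to be split into separate empirical averages. If $\Delta$ is a fitted summand minus its oracle version, then $\mathbb P\Delta^2\le\|\Delta\|_\infty\mathbb P|\Delta|$. After scaling, both factors are bounded in every sample, so only one of them needs to vanish. The indicator changes on a set of small probability, which makes the second factor vanish for T and HL. The kernel $K$ changes by a uniformly small amount, which makes the first factor vanish for AL. This argument uses neither (1) nor differentiability of $K$.

The remaining ingredients are borrowed. The estimator and the cancellation of the threshold bias along a path of scores are due to SLZ, whose bias terms and fold-size correction we rederive. Clearing the denominator of a ratio is the device of Fieller (1954). Residual augmentation goes back to Robins, Rotnitzky, and Zhao (1994). Affine estimating functions and conditioning on the training folds are standard in debiased estimation (Chernozhukov et al. 2018; see also Kennedy, Balakrishnan, and G'Sell 2020). The only result we quote beyond elementary probability is the Lindeberg–Feller theorem.

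## 2 Method

For $g\in\{\mathrm{HL},\mathrm{AL}\}$, let $w_g$ be the density of the target covariate law with respect to that of source $g$. Thus

$$
\mathbb P_g\{w_g\,q(X)\}=\mathbb P_{\mathrm T}\,q(X) \tag{2}
$$

for bounded $q$. Given a kernel $K$ and a bandwidth $h$, set $K_h(v)=h^{-1}K(v/h)$ and $\kappa=K_h(c-Z)$.

**Population Identities.** Define the bounded factors

$$
A_{\mathrm T}=M,\qquad A_{\mathrm{HL}}=w_{\mathrm{HL}}(Y-M),\qquad A_{\mathrm{AL}}=w_{\mathrm{AL}}M(S-Z),
$$

and, for real $t$, the summands

$$
f_{\mathrm T}^t=A_{\mathrm T}(I-t),\qquad f_{\mathrm{HL}}^t=A_{\mathrm{HL}}(I-t),\qquad f_{\mathrm{AL}}^t=A_{\mathrm{AL}}\,\kappa .
$$

Both residuals have mean zero given $X$, so

$$
\mathbb P_{\mathrm T}f_{\mathrm T}^t=p(\tau-t),\qquad \mathbb P_{\mathrm{HL}}f_{\mathrm{HL}}^t=\mathbb P_{\mathrm{AL}}f_{\mathrm{AL}}^t=0. \tag{3}
$$

**Cross-fitted Implementation.** Partition sample $g$ into folds $\mathcal F_{g,1},\dots,\mathcal F_{g,V}$. For each $k$, fit $\hat M,\hat Z,\hat w_{\mathrm{HL}},\hat w_{\mathrm{AL}}$ without using the $k$th fold of any sample. A hat on $I$, $\kappa$, $A_g$, or $f_g^t$ means that these fits replace the true functions. In an empirical average, each record is evaluated with the fits that exclude its own fold. The SLZ estimator is

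$$
\hat\tau=\frac{\mathbb P_{\mathrm T,n}(\hat A_{\mathrm T}\hat I)+\mathbb P_{\mathrm{HL},n}(\hat A_{\mathrm{HL}}\hat I)+\mathbb P_{\mathrm{AL},n}(\hat A_{\mathrm{AL}}\hat\kappa)}{\hat p},
\qquad
\hat p=\mathbb P_{\mathrm T,n}\hat A_{\mathrm T}+\mathbb P_{\mathrm{HL},n}\hat A_{\mathrm{HL}} .
$$

We study it through the fitted and oracle estimating functions

$$
\hat U(t)=\sum_{g\in\mathcal G}\mathbb P_{g,n}\hat f_g^t,\qquad U(t)=\sum_{g\in\mathcal G}\mathbb P_{g,n}f_g^t .
$$

Directly from the definitions,

$$
\hat p=\hat U(0)-\hat U(1),\qquad \hat\tau-\tau=\hat U(\tau)/\hat p\quad\text{when }\hat p\ne0. \tag{4}
$$

## 3 Theoretical Results

### 3.1 TPR and FPR at a Fixed Threshold

Let $d_{\mathrm T}=d_{\mathrm{HL}}=1$ and $d_{\mathrm{AL}}=h^{-1}$, and define

$$
a_n^2=\sum_{g\in\mathcal G}\frac{d_g}{n_g},\qquad \psi_g=\frac{f_g^\tau}{p},\qquad s_n^2=\sum_{g\in\mathcal G}\frac{\operatorname{Var}_g(\psi_g)}{n_g}.
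$$

These are the rate, influence terms, and variance used by SLZ.

**Theorem 1 (Three-Sample Asymptotic Normality).** *Under Assumptions A.1 and A.2 in Appendix A,*

$$
\hat\tau-\tau=\sum_{g\in\mathcal G}\mathbb P_{g,n}\psi_g+o_p(a_n).
$$

*When also $s_n\asymp a_n$, the error term is $o_p(s_n)$ and $(\hat\tau-\tau)/s_n\Rightarrow\mathcal N(0,1)$.*

The conclusion is that of SLZ's Theorem 1, and Appendix A.2 checks that their hypotheses imply ours. The theorem follows from (4) and the next statement, used at $t=0$, $t=1$, and $t=\tau$.

**Proposition 1 (Oracle Replacement).** *Under Assumptions A.1 and A.2, $\hat U(t)-U(t)=o_p(a_n)$ for each fixed $t\in[0,1]$.*

The bounds in its proof also give SLZ's Theorem 2.

**Corollary 1 (Standard Error and Confidence Interval).** *Let $\hat\psi_{g,r}=\hat f_g^{\hat\tau}(O_r^g)/\hat p$, let $\bar\psi_g$ be the mean of these values over sample $g$, and put*

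$$
\widehat{\mathrm{SE}}^2=\sum_{g\in\mathcal G}\frac1{n_g^2}\sum_{r=1}^{n_g}(\hat\psi_{g,r}-\bar\psi_g)^2 .
$$

*If Assumptions A.1 and A.2 hold and $s_n\asymp a_n$, then $\widehat{\mathrm{SE}}/s_n\to_p1$. The Wald interval centered at $\hat\tau$ therefore has its nominal coverage in the limit.*

The false-positive rate (FPR) is the TPR of the outcome $1-Y$. Replacing $(Y,M,\hat M)$ by $(1-Y,1-M,1-\hat M)$ in both the assumptions and the conclusions gives the corresponding results for the SLZ estimator of FPR.

### 3.2 Bandwidth Choice

SLZ suggest $h\asymp n_{\mathrm{AL}}^{-1/4}$. At this bandwidth, (1) is equivalent to $\bar r_S=o_p(a_n)$. The bias that the AL term is designed to cancel is then already negligible, because

$$
|\mathbb P_{\mathrm T}\{M(\hat I-I)\}|\le\mathbb P_{\mathrm T}(|Z-c|\le\bar r_S)=O_p(\bar r_S).
$$

Theorem 1 allows this bias to exceed $a_n$. Suppose that all three sample sizes are of order $n$, so that $a_n\asymp n^{-3/8}$. Assumption A.2(a) holds if $\bar r_S=o_p(n^{-1/4})$ and the other three uniform errors are $o_p(n^{-3/16})$.

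For an example, let $X$ be uniform on $[0,1]$ in all three populations, with $Z=X$ and $M=c=1/2$. Take $\hat Z=Z+n^{-1/3}$ and let the other fits be exact. For large $n$, the densities in Assumption A.2(b) equal the constant $n^{-1/3}/2$ near $c$, and both assumptions hold. The threshold bias is $n^{-1/3}/2\gg a_n$ and (1) fails, but Theorem 1 applies.

## 4 Discussion

The three-sample limit theorem reduces to a mean bound and a variance bound for one estimating function. The variance bound needs only uniform consistency of the fits, with the score error measured in units of $h$. The product rates and the regularity of the score path enter only through the mean. Our results concern a fixed threshold. SLZ's further theorems on ROC inversion and AUC involve additional assumptions, and we do not reprove them.

# Appendices

Appendix A lists the assumptions and compares them with those of SLZ. Appendix B gives the proofs.

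## A Formal Assumptions

All three sample sizes tend to infinity with the index $n$, and $V$ is fixed. The folds are chosen independently of the data and are treated as fixed. Within each sample, their sizes differ by at most one. The operator $\mathbb P_g$ integrates over a new record with the fitted functions held fixed. The constant $C$ does not depend on $n$ or on the data, and it may change from line to line.

### A.1 Conditions for TPR at a Fixed Threshold

**Assumption A.1 (Identification and Regularity).**

*(a) Sampling and overlap.* The samples are mutually independent, and each is i.i.d. The labels are binary, $\mathbb E_{\mathrm T}(Y\mid X)=M$, and $p$ is bounded away from $0$ and $1$. The ratios $w_{\mathrm{HL}}$ and $w_{\mathrm{AL}}$ exist and are bounded.

*(b) Kernel and bandwidth.* The kernel is a continuous symmetric probability density with $K(v)\le C(1+|v|)^{-4}$. The bandwidth is deterministic, with $h\to0$ and $n_{\mathrm{AL}}h\to\infty$.

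*(c) Score density.* For some $\rho>0$, the score $Z$ has a bounded density on $\mathcal U=[c-\rho,c+\rho]$ under both $\mathbb P_{\mathrm T}$ and $\mathbb P_{\mathrm{AL}}$.

Let $\bar r_Y$, $\bar r_S$, and $\bar r_{w,g}$ be the uniform errors of $\hat M$, $\hat Z$, and $\hat w_g$. Let $r_{Y,2}$ and $r_{S,2}$ be the $L_2(\mathbb P_g)$ errors of $\hat M$ and $\hat Z$, maximized over $g\in\mathcal G$. Let $r_{w,\mathrm{HL},2}$ be the $L_2(\mathbb P_{\mathrm{HL}})$ error of $\hat w_{\mathrm{HL}}$. Each error is also maximized over folds.

**Assumption A.2 (Nuisance Rates and Threshold Regularity).**

*(a) Rates.*

$$
\bar r_Y+\bar r_{w,\mathrm{HL}}+\bar r_{w,\mathrm{AL}}+\bar r_S/h=o_p(1), \tag{A.1}
$$

$$
r_{w,\mathrm{HL},2}\,r_{Y,2}+(\bar r_{w,\mathrm{AL}}+\bar r_Y)\bar r_S+r_{S,2}^2+h^2r_{S,2}=o_p(a_n). \tag{A.2}
$$

*(b) Score path.* For each fold, put $\delta=\hat Z-Z$. For $u\in[0,1]$, the signed measure

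$$
B\mapsto\mathbb P_{\mathrm T}\bigl(M\delta\,\mathbb I\{Z+u\delta\in B\}\bigr)
$$

has a density $\mu_u$ on $\mathcal U$. The function $F(u)=\mathbb P_{\mathrm T}(M\,\mathbb I\{Z+u\delta\ge c\})$ is absolutely continuous, with $F'(u)=\mu_u(c)$. The map $u\mapsto\mu_u(c)$ is continuously differentiable, $\mu_1$ is twice continuously differentiable on $\mathcal U$, and

$$
\sup_{0\le u\le1}|\partial_u\mu_u(c)|=O_p(r_{S,2}^2),\qquad \sup_{z\in\mathcal U}|\mu_1''(z)|=O_p(r_{S,2}). \tag{A.3}
$$

### A.2 Relation to the Original Conditions

The kernel of SLZ is twice continuously differentiable and has compact support or exponentially decaying tails. It therefore satisfies Assumption A.1(b). Every other condition above is among their Assumptions A.1–A.2, once $\rho$ is small enough that $\mathcal U$ lies inside their neighborhoods of $c$. Hence Theorem 1 contains their theorem.

We omit their rate condition (1), compact covariate support, differentiability of the kernel and of the target score densities, and the modulus-of-continuity condition on $\mu_1''$. Their path condition with $1-M$ in place of $M$ is needed only for FPR.

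## B Proofs

Throughout, $n$ is large enough that $h\le\min(1,\rho)$. Assumption A.1(b) gives $a_n\to0$.

### B.1 Proof of Proposition 1

Fix $t\in[0,1]$ and drop it from the notation. Fix a fold $k$, condition on its training data, and put $\Delta_g=\hat f_g-f_g$.

We work on the event that $\|\delta\|_\infty\le h$ and that the other three fits for this fold have uniform error at most one. This event depends only on the training data, and by (A.1) its probability tends to one. Each $\hat A_g$ is then a product of bounded, uniformly consistent factors, so

$$
|A_g|+|\hat A_g|\le C,\qquad \|\hat A_g-A_g\|_\infty=o_p(1). \tag{B.1}
$$

**Step 1: Bound the summands.** Since $|\delta|\le h$, we have $1+|c-Z|/h\le2(1+|c-\hat Z|/h)$. Therefore

$$
\kappa+\hat\kappa\le Ch^{-1}(1+|c-Z|/h)^{-4}.
$$

As a function of $Z$, the right side is at most $Ch^3$ outside $\mathcal U$, and its Lebesgue integral does not depend on $h$. Assumption A.1(c) thus gives

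$$
\mathbb P_{\mathrm{AL}}(\kappa+\hat\kappa)\le C. \tag{B.2}
$$

Together with (B.1), this yields, for all three samples,

$$
|f_g|+|\hat f_g|\le Cd_g,\qquad \mathbb P_g(|f_g|+|\hat f_g|)\le C. \tag{B.3}
$$

The bounds on $f_g$ involve no fits and hold unconditionally.

**Step 2: Bound the second moments.** We claim that

$$
\frac{\mathbb P_g\Delta_g^2}{d_g}\le\frac{\|\Delta_g\|_\infty}{d_g}\cdot\mathbb P_g|\Delta_g|=o_p(1). \tag{B.4}
$$

Both factors are bounded by (B.3), so it suffices that one of them be $o_p(1)$.

For $g=\mathrm{AL}$ we use the first factor. The kernel is continuous and vanishes at infinity, so it is uniformly continuous. Hence

$$
\|h\hat\kappa-h\kappa\|_\infty\le\sup_{|v-v'|\le\bar r_S/h}|K(v)-K(v')|=o_p(1).
$$

Since $h\kappa$ and $h\hat\kappa$ are bounded, (B.1) gives $h\|\Delta_{\mathrm{AL}}\|_\infty=o_p(1)$.

For $g\in\{\mathrm T,\mathrm{HL}\}$ we use the second factor. We have $|A_{\mathrm T}|\le1$, $|A_{\mathrm{HL}}|\le w_{\mathrm{HL}}$, and $\hat I=I$ unless $|Z-c|\le h$. By (B.1), (2), and Assumption A.1(c),

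$$
\mathbb P_g|\Delta_g|\le\|\hat A_g-A_g\|_\infty+\mathbb P_g\bigl(|A_g||\hat I-I|\bigr)\le o_p(1)+\mathbb P_{\mathrm T}(|Z-c|\le h)=o_p(1).
$$

**Step 3: Bound the sum of the means.** Given $X$, the residual $Y-\hat M$ has mean $M-\hat M$ under HL, and $S-\hat Z$ has mean $-\delta$ under AL. Using (2) and (3), we obtain

$$
\begin{aligned}
\sum_{g\in\mathcal G}\mathbb P_g\Delta_g
&=\mathbb P_{\mathrm{HL}}\{(w_{\mathrm{HL}}-\hat w_{\mathrm{HL}})(\hat M-M)(\hat I-t)\}\\
&\quad+\mathbb P_{\mathrm{AL}}\{(w_{\mathrm{AL}}M-\hat w_{\mathrm{AL}}\hat M)\,\delta\hat\kappa\}\\
&\quad+\mathbb P_{\mathrm T}\{M(\hat I-I)\}-\mathbb P_{\mathrm T}(M\delta\hat\kappa).
\end{aligned} \tag{B.5}
$$

In absolute value, the first line is at most $r_{w,\mathrm{HL},2}\,r_{Y,2}$ by Cauchy–Schwarz. The second is at most $C(\bar r_{w,\mathrm{AL}}+\bar r_Y)\bar r_S$ by (B.2).

Both terms in the third line are close to $\mu_1(c)$. For the first, Assumption A.2(b) gives

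$$
\mathbb P_{\mathrm T}\{M(\hat I-I)\}=F(1)-F(0)=\int_0^1\mu_u(c)\,du=\mu_1(c)+O_p(r_{S,2}^2).
$$

For the second, restrict $K_h$ to $[-\rho,\rho]$ and renormalize it to a symmetric probability density $J_h$. Outside this interval, both the height and the mass of $K_h$ are $O(h^3)$. Since $K_h\le C/h$ and $K$ has a finite second moment,

$$
\|J_h-K_h\|_\infty\le Ch^2,\qquad \int v^2J_h(v)\,dv\le Ch^2 .
$$

Replacing $K_h$ by $J_h$ therefore costs at most $Ch^2\,\mathbb P_{\mathrm T}|\delta|\le Ch^2r_{S,2}$, and

$$
\mathbb P_{\mathrm T}(M\delta\hat\kappa)=\int_{-\rho}^{\rho}J_h(v)\mu_1(c-v)\,dv+O(h^2r_{S,2})=\mu_1(c)+O_p(h^2r_{S,2}).
$$

The last equality follows from Taylor's theorem and (A.3), because the linear term integrates to zero by symmetry. The third line of (B.5) is thus $O_p(r_{S,2}^2+h^2r_{S,2})$. By (A.2),

$$
\sum_{g\in\mathcal G}\mathbb P_g\Delta_g=o_p(a_n). \tag{B.6}
$$

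**Step 4: Sum over folds.** Fold $k$ contributes

$$
R_k=\sum_{g\in\mathcal G}\frac1{n_g}\sum_{r\in\mathcal F_{g,k}}\Delta_g(O_r^g)
$$

to $\hat U(t)-U(t)$. Its records are independent of one another and of the training data. By (B.4), its conditional variance is at most $\sum_g n_g^{-1}\mathbb P_g\Delta_g^2=o_p(a_n^2)$.

The fraction $|\mathcal F_{g,k}|/n_g$ is within $1/n_g\le a_n^2$ of $1/V$. By (B.3) and (B.6), the conditional mean of $R_k$ is therefore

$$
\frac1V\sum_{g\in\mathcal G}\mathbb P_g\Delta_g+O(a_n^2)=o_p(a_n).
$$

For every $\epsilon>0$, Chebyshev's inequality shows that the conditional probability of $|R_k|>\epsilon a_n$ is $o_p(1)$. Bounded convergence then gives $R_k=o_p(a_n)$. Adding the $V$ folds completes the proof. ∎

### B.2 Proof of Theorem 1

By (B.3), $\mathbb P_g(f_g^t)^2\le Cd_g$ for $t\in[0,1]$. Thus $U(t)$ has variance at most $Ca_n^2$, and by (3) its mean is $p(\tau-t)$. Proposition 1 gives $\hat U(t)=p(\tau-t)+O_p(a_n)$. In particular, $\hat p=\hat U(0)-\hat U(1)\to_pp$. Since $U(\tau)=O_p(a_n)$, identity (4) and Proposition 1 yield

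$$
\hat\tau-\tau=\frac{U(\tau)+o_p(a_n)}{p+o_p(1)}=\frac{U(\tau)}p+o_p(a_n)=\sum_{g\in\mathcal G}\mathbb P_{g,n}\psi_g+o_p(a_n).
$$

Now suppose $s_n\asymp a_n$. The variables $\psi_g(O_r^g)/(n_gs_n)$ are independent and centered, and their variances add to one. By (B.3), each is bounded in absolute value by

$$
\frac{Cd_g}{n_gs_n}\le\frac{Ca_n^2}{s_n}\to0 .
$$

The Lindeberg–Feller theorem (van der Vaart 1998, Proposition 2.27) implies that a sum of independent centered variables, with total variance one and a common bound tending to zero, converges in law to $\mathcal N(0,1)$. The error term is $o_p(s_n)$, so $(\hat\tau-\tau)/s_n$ has the same limit. ∎

### B.3 Proof of Corollary 1

For an array $x=(x_{g,r})$ with sample means $\bar x_g$, define the seminorm $N$ by

$$
N(x)^2=\sum_{g\in\mathcal G}\frac1{n_g^2}\sum_r(x_{g,r}-\bar x_g)^2\le\sum_{g\in\mathcal G}\frac1{n_g^2}\sum_r x_{g,r}^2 .
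$$

Identifying functions with their values at the records, we have $\widehat{\mathrm{SE}}=N(\hat f^{\hat\tau})/|\hat p|$.

Applying (B.4) and the conditional Markov inequality in each fold gives $N(\hat f^\tau-f^\tau)=o_p(a_n)$. By (B.1) and Theorem 1, $N(\hat f^{\hat\tau}-\hat f^\tau)=O_p(|\hat\tau-\tau|\,a_n)=o_p(a_n)$. Hence $N(\hat f^{\hat\tau})=N(f^\tau)+o_p(a_n)$.

Each $f_g^\tau$ is centered, and by (B.3) its second and fourth moments are at most $Cd_g$ and $Cd_g^3$. Since $d_g/n_g\to0$, Chebyshev's inequality gives

$$
\mathbb P_{g,n}(f_g^\tau)^2=\operatorname{Var}_g(f_g^\tau)+o_p(d_g),\qquad (\mathbb P_{g,n}f_g^\tau)^2=o_p(d_g).
$$

Subtracting, dividing by $n_g$, and summing over $g$ gives $N(f^\tau)^2=p^2s_n^2+o_p(a_n^2)$. Because $\hat p\to_pp$ and $s_n\asymp a_n$, we conclude that $\widehat{\mathrm{SE}}/s_n\to_p1$. Theorem 1 then gives $(\hat\tau-\tau)/\widehat{\mathrm{SE}}\Rightarrow\mathcal N(0,1)$. ∎
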